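\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cc}{\mathbf{c}}

\begin{document}
\title{Linearly many nearly unbiased real bases in every dimension, and asymptotically optimal codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unions of mutually unbiased bases are a standard source of codebooks that asymptotically achieve the Welch bound. Over the reals they are scarce: $\R^K$ has at most three such bases unless $K=16s^2$. In this paper, we show that this restriction disappears when any fixed relative error is allowed. For every $\varepsilon>0$ there is a $c>0$ such that, for every sufficiently large $K$, the space $\R^K$ has $cK$ orthonormal bases whose cross-correlation amplitudes all lie between $(1-\varepsilon)/\sqrt K$ and $(1+\varepsilon)/\sqrt K$. The linear order is best possible. Earlier constructions with amplitudes at most $(1+o(1))/\sqrt K$, other than those from Kerdock codes, give about $\sqrt K$ bases in special dimensions. As a consequence, whenever $N/K\to\infty$ and $N=o(K^2)$, there are real $(N,K)$ codebooks in which every amplitude is asymptotic to the Welch bound.
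\end{abstract}

\section{Introduction}
An $(N,K)$ codebook $\mathcal C$ is a set of $N$ unit vectors in $\mathbb C^K$, and it is real if it lies in $\R^K$. The numbers $|\langle\cc,\cc'\rangle|$ with $\cc\ne\cc'$ in $\mathcal C$ are its cross-correlation amplitudes, and the largest of them is denoted by $I_{\max}(\mathcal C)$. Two lower bounds will be used.
\begin{itemize}
\item The Welch bound \cite{Welch}: if $N\ge K$, then
\[I_{\max}(\mathcal C)\ge I_{\rm W}=\sqrt{\frac{N-K}{(N-1)K}}.\]
\item The Levenshtein bound \cite{Lev}: if $\mathcal C$ is real and $N>K(K+1)/2$, then
\[I_{\max}(\mathcal C)\ge I_{\rm L}=\sqrt{\frac{3N-K^2-2K}{(N-K)(K+2)}}.\]
\end{itemize}
A family of codebooks is asymptotically optimal if $I_{\max}/I_{\rm W}\to1$. Recent families can be found in \cite{Wei,Heng}. In particular, Wei, Wang, Fu and Yin \cite[Theorem 4]{Wei} obtain from a vectorial dual-bent function a complex codebook of length $K=p^n$ whose only amplitudes are $0$ and $1/\sqrt K$. It is a union of $p^m+1\le\sqrt K+1$ mutually unbiased bases. We ask how large a real codebook of arbitrary length can be if it has, asymptotically, the same structure and the same distribution of amplitudes.

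Call two sets $\B,\B'\subseteq\R^K$ \emph{$\varepsilon$-unbiased} if
\begin{equation}\label{unb}
\frac{1-\varepsilon}{\sqrt K}\le|\langle\cc,\cc'\rangle|\le\frac{1+\varepsilon}{\sqrt K}\qquad\text{for all }\cc\in\B,\ \cc'\in\B'.
\end{equation}
Let $M_\varepsilon(K)$ be the largest number of pairwise $\varepsilon$-unbiased orthonormal bases of $\R^K$. The exact case $\varepsilon=0$ is governed by arithmetic. We have $M_0(K)=1$ if $K>2$ and $4\nmid K$, and $M_0(K)\le3$ unless $K=16s^2$ for an integer $s$ \cite{Boykin}. The assertion that $M_0(K)\ge2$ whenever $4\mid K$ is the Hadamard conjecture. Kerdock codes give $M_0(K)=K/2+1$ when $K$ is a power of $4$ \cite{CS,CCKS}, and Latin squares give up to $\sqrt K+1$ bases in certain square dimensions \cite{WB}.

Approximately unbiased complex bases were constructed in \cite{KRSW}. Taking real and imaginary parts gives linearly many real bases in suitable even dimensions, but it loses a factor $\sqrt2$ in the upper bound and gives no lower bound; see \cite{Yang} for real constructions with amplitudes $O(1/\sqrt K)$. Block designs give about $\sqrt K$ real bases satisfying the upper bound in (\ref{unb}) in certain composite dimensions \cite{Kumar1,Kumar2}. For two bases, (\ref{unb}) is the question of flat orthogonal matrices studied by Jaming and Matolcsi \cite{JM}. To the best of our knowledge, no construction other than those based on Kerdock codes gives more than $O(\sqrt K)$ real bases for arbitrarily small $\varepsilon$, even if the lower bound in (\ref{unb}) is dropped.

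In this paper, we determine the order of $M_\varepsilon(K)$ in all dimensions. Our main result, Theorem \ref{main}, states that for each $0<\varepsilon\le1/2$ there is a $c(\varepsilon)>0$ with
\[c(\varepsilon)K\le M_\varepsilon(K)\le2K\qquad\text{for every sufficiently large }K.\]
The bases are exactly orthonormal, and (\ref{unb}) holds with no exceptional pairs. Table I compares this with the earlier results.

Our starting point is a feature of \cite[Lemma 10 and Theorem 7]{Wei}: functions with disjoint spectra can be combined with arbitrary signs without changing the amplitudes. We apply this to a direct sum of boundedly many copies of the quadratic-phase bases of \cite{Alltop,WF}, so that the number of bases remains proportional to the dimension. The freedom in the signs also supplies spare vectors, which we use to raise the dimension to a prescribed value.

Section II collects the tools. Section III constructs sign functions with nearly disjoint flat spectra and realizes them as values of a quadratic character. Section IV constructs the bases in special dimensions. Section V passes to all dimensions and derives the codebooks. Section VI concludes with two open problems.

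\begin{table}[h]
\centering
\caption{Real orthonormal bases with small cross-correlation amplitudes}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Dimension $K$ & Number of bases & $\sqrt K\,|\langle\cc,\cc'\rangle|$ & Reference\\\hline
$4^m$ & $K/2+1$ & $1$ & \cite{CS,CCKS}\\\hline
certain squares & at most $\sqrt K+1$ & $1$ & \cite{WB}\\\hline
twice a prime power & $K/2+1$ & at most $\sqrt2$ & \cite{WF,Yang}\\\hline
certain composite numbers & order $\sqrt K$ & at most $1+o(1)$ & \cite{Kumar1,Kumar2}\\\hline
every large $K$ & $c(\varepsilon)K$ & in $[1-\varepsilon,1+\varepsilon]$ & Theorem \ref{main}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
This section fixes the notation and states the known results that we need.

\subsection{Notations}
\begin{itemize}
\item $r$ and $q$ always denote powers of $9$ greater than $1$, and $\zeta_p=e^{2\pi\sqrt{-1}/p}$.
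\item $\lambda_r$ is the canonical additive character of $\F_r$, and $\eta_r$ is its quadratic character, with $\eta_r(0)=0$.
\item $\delta_a$ is the indicator function of $\{a\}$.
\item For $k,x\in\F_r^d$, we write $k\cdot x=\sum_\nu k_\nu x_\nu$ and $\chi_k(x)=\lambda_r(k\cdot x)$.
\item The Fourier transform of $f:\F_r^d\to\R$ is $\widehat f(x)=r^{-d/2}\sum_kf(k)\chi_k(x)$. We call $f$ \emph{even} if $f(-k)=f(k)$ for all $k$. In that case $\widehat f$ is real.
\item $\langle f,g\rangle=\sum_xf(x)\overline{g(x)}$ for functions on a finite set.
\end{itemize}

\subsection{Character sums over finite fields}
\begin{lemma}[{\cite[Chapter 5]{Lidl}}]\label{gauss}
We have $\eta_r(-1)=1$, and there is a sign $\epsilon_r\in\{\pm1\}$ such that
\begin{itemize}
\item[(i)] $\sum_{x\in\F_r}\eta_r(x)\lambda_r(ax)=\epsilon_r\eta_r(a)\sqrt r$ for all $a\in\F_r$;
\item[(ii)] $\sum_{x\in\F_r}\lambda_r(ax^2+bx)=\epsilon_r\eta_r(a)\lambda_r(-b^2/(4a))\sqrt r$ for all $a\in\F_r^*$ and $b\in\F_r$.
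\end{itemize}
\end{lemma}

\begin{lemma}[Weil {\cite[Theorems 5.38 and 5.41]{Lidl}}]\label{weil}
The following bounds hold.
\begin{itemize}
\item[(i)] If $p\ge5$ is prime, $a\in\F_p^*$ and $b\in\F_p$, then $|\sum_{x\in\F_p}\zeta_p^{ax^3+bx}|\le2\sqrt p$.
\item[(ii)] If $c_1,\dots,c_d\in\F_q$ are distinct and $d\ge1$, then $|\sum_{x\in\F_q}\prod_\nu\eta_q(x+c_\nu)|\le(d-1)\sqrt q$.
\end{itemize}
\end{lemma}

\subsection{Two further tools}
\begin{lemma}[Bernstein {\cite[Chapter 2]{BLM}}]\label{bern}
Let $Y$ be a sum of independent real random variables of mean zero, each bounded in absolute value by $A$. If $\operatorname{Var}Y\le v$ and $y>0$, then
\[\Pr(|Y|\ge y)\le2\exp\Big(-\frac{y^2}{2v+2Ay/3}\Big).\]
\end{lemma}

\begin{lemma}[\cite{MMS}]\label{primes}
Every sufficiently large odd integer $n$ is a sum of three primes, each within $n^{3/5}$ of $n/3$.
\end{lemma}

\section{Some results on functions with disjoint spectra}
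In this section, we construct even sign functions such that, at every point, one of their Fourier transforms has nearly a prescribed modulus and the others nearly vanish. We begin with four real-valued functions. Like the partial spread functions of Dillon \cite{Dillon}, they are built from the lines through the origin of $\F_r^2$.

\begin{lemma}\label{four}
There are even functions $t_w:\F_r^4\to\R$, $w\in\F_2^2$, and a map $\pi_0:\F_r^4\to\F_2^2$ with the following properties.
\begin{itemize}
\item[(i)] $|t_w|\le1+3r^{-1/2}$ everywhere, and $|t_w|\ge1-3r^{-1/2}$ outside a set of at most $2r^3$ points.
\item[(ii)] $\big||\widehat{t_w}(z)|-2\delta_w(\pi_0(z))\big|\le5/r$ for all $w$ and all $z\in\F_r^4$.
\end{itemize}
\end{lemma}
\begin{proof}
Define an even function on $\F_r$ by $\varphi(0)=0$ and $\varphi(u)=\eta_r(u)+r^{-1/2}$ for $u\ne0$. By Lemma \ref{gauss},
\begin{equation}\label{phi}
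\widehat\varphi(x)=\beta(x)-\frac1r,\qquad\text{where }\beta(x)=\epsilon_r\eta_r(x)+\delta_0(x)\in\{\pm1\}.
\end{equation}
For $v\in\F_r^2\setminus\{0\}$, define two even functions on $\F_r^2$. The first is $f_v(k)=\eta_r(k\cdot v)$. The second, $g_v$, vanishes off the line $\F_rv$ and satisfies $g_v(uv)=\varphi(u)$. Since $f_v$ is invariant under translation by $\{k:k\cdot v=0\}$, its transform vanishes off $\F_rv$. Moreover,
\begin{equation}\label{fg}
\widehat{f_v}(uv)=\epsilon_r\eta_r(u)\sqrt r,\qquad\widehat{g_v}(x)=r^{-1/2}\,\widehat\varphi(x\cdot v).
\end{equation}
Choose generators of the $r+1$ lines through the origin and label them $v_{c,\tau}$, where $1\le c\le(r+1)/2$ and $\tau\in\F_2$. For $w=(w_1,w_2)$ and $k,\xi\in\F_r^2$, put
\[t_w(k,\xi)=\sum_cf_{v_{c,w_1}}(k)\big(g_{v_{c,0}}(\xi)+(-1)^{w_2}g_{v_{c,1}}(\xi)\big)+\frac2r\,\delta_0(w)\varphi(\xi_1)\varphi(\xi_2).\]
This function is even.

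The last term is at most $\frac2r(4/3)^2\le2r^{-1/2}$ in absolute value. The sum over $c$ vanishes if $\xi=0$. Otherwise $\xi=uv_{c,\tau}$ for unique $u\ne0$, $c$ and $\tau$, and the sum equals $\pm\eta_r(k\cdot v_{c,w_1})\varphi(u)$. Its modulus is $1\pm r^{-1/2}$ unless $k\cdot v_{c,w_1}=0$. There are $r^2+r(r^2-1)\le2r^3$ exceptional points, which proves (i).

For (ii), write $z=(y,x)$ with $y,x\in\F_r^2$, and use (\ref{fg}).
\begin{itemize}
\item If $y=0$, then $\widehat{t_w}(z)=2\delta_0(w)\widehat\varphi(x_1)\widehat\varphi(x_2)$. Put $\pi_0(z)=0$. By (\ref{phi}), the error in (ii) is at most $4/r+2/r^2\le5/r$.
\item If $y\ne0$, then $y=uv_{c,\tau}$ for unique $u\ne0$, $c$ and $\tau$, and
\[\widehat{t_w}(z)=\delta_\tau(w_1)\,\epsilon_r\eta_r(u)\big(\widehat\varphi(x\cdot v_{c,0})+(-1)^{w_2}\widehat\varphi(x\cdot v_{c,1})\big).\]
The number $\beta(x\cdot v_{c,0})+(-1)^{w_2}\beta(x\cdot v_{c,1})$ is $\pm2$ for one value $w_2=\kappa$ and is $0$ for the other. Put $\pi_0(z)=(\tau,\kappa)$. By (\ref{phi}), the error is at most $2/r$.\qedhere
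\end{itemize}
\end{proof}

For a positive integer $j$, put
\[I=\F_2^{2j},\qquad Z=\F_r^{4j},\qquad\Gamma=\F_r\times Z,\qquad\Omega=\F_r^*\times Z.\]
We now take tensor products and round their values at random, a device familiar from the construction of ultraflat polynomials \cite{Kahane}.

\begin{lemma}\label{signs}
Let $j\ge1$ and $\rho>0$. For every sufficiently large $r$, there are even functions $s_i:\Gamma\to\{0,\pm1\}$, $i\in I$, each with support $\Omega$, and a map $\pi:Z\to I$ such that
\[\big||\widehat{s_i}(x,z)|-2^j\delta_i(\pi(z))\big|\le\rho\qquad\text{for all }i\in I,\ (x,z)\in\Gamma.\]
\end{lemma}
\begin{proof}
Implied constants in this proof depend only on $j$. Write $i=(i_1,\dots,i_j)$ with $i_\nu\in\F_2^2$, and identify $Z$ with $(\F_r^4)^j$. Put
\[T_i(u,\omega_1,\dots,\omega_j)=(1+3r^{-1/2})^{-j-1}\,\varphi(u)\prod_{\nu=1}^jt_{i_\nu}(\omega_\nu),\qquad\pi(z)=(\pi_0(z_1),\dots,\pi_0(z_j)).\]
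Then $T_i$ is even, vanishes off $\Omega$ and takes values in $[-1,1]$. By (\ref{phi}) and Lemma \ref{four}(ii),
\begin{equation}\label{T}
|\widehat{T_i}(x,z)|=2^j\delta_i(\pi(z))+O(r^{-1/2}).
\end{equation}
By Lemma \ref{four}(i), we have $|T_i|=1-O(r^{-1/2})$ on all but a fraction $2j/r$ of $\Omega$. Hence
\[\sum_{k\in\Omega}(1-T_i(k)^2)=O(r^{-1/2}|\Gamma|).\]

Independently for each $i$ and each pair $\{k,-k\}\subseteq\Omega$, choose $s_i(k)=s_i(-k)\in\{\pm1\}$ with expectation $T_i(k)$. Set $s_i=0$ off $\Omega$. For $\theta\in\Gamma$,
\[\widehat{s_i}(\theta)-\widehat{T_i}(\theta)=|\Gamma|^{-1/2}\sum_{\{k,-k\}}(s_i(k)-T_i(k))\cdot2\operatorname{Re}\chi_k(\theta).\]
This is a sum of independent terms of mean zero. Each is bounded by $4|\Gamma|^{-1/2}\le4r^{-1/2}$, and their total variance is $O(r^{-1/2})$. By Lemma \ref{bern}, the sum exceeds $\rho/2$ in modulus with probability at most $2\exp(-c_0\sqrt r)$, where $c_0>0$ depends only on $j$ and $\rho$. There are only $4^jr^{4j+1}$ pairs $(i,\theta)$. So for large $r$ some choice keeps all these differences at most $\rho/2$, and (\ref{T}) completes the proof.
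\end{proof}

The next lemma shows that every even sign function occurs as the quadratic character on a subspace. Its counting step is the classical one for patterns of quadratic residues; see, for example, \cite{GS}.

\begin{lemma}\label{embed}
Let $V$ be a finite vector space over $\F_3$, and let $\sigma:V\setminus\{0\}\to\{\pm1\}$ satisfy $\sigma(-v)=\sigma(v)$. For every sufficiently large $q$, there is an $\F_3$-linear map $\iota:V\to\F_q$ with $\eta_q(\iota(v))=\sigma(v)$ for all $v\ne0$.
\end{lemma}
\begin{proof}
Suppose that $\iota$ has been defined with this property on a subspace $U\ne V$, and let $n=|U|$. It is injective on $U$, because $\eta_q(0)=0$. Fix $v\in V\setminus U$ and put
\[P(x)=\prod_{u\in U}\big(1+\sigma(v+u)\,\eta_q(x+\iota(u))\big).\]
Expanding the product and applying Lemma \ref{weil}(ii) gives $\sum_xP(x)\ge q-2^nn\sqrt q$. The $n$ points of $\iota(U)$ contribute at most $2^nn$. So if $q$ is large in terms of $|V|$, there is an $x\notin\iota(U)$ with $P(x)\ne0$. This means that $\eta_q(x+\iota(u))=\sigma(v+u)$ for all $u\in U$.

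Extend $\iota$ linearly by $\iota(v)=x$. The required property holds on $v+U$. It also holds on $-v+U$, since $\sigma$ and $\eta_q$ are even. The lemma follows by induction on $\dim U$.
\end{proof}

\section{A construction based on additive and multiplicative characters}
In this section, we construct linearly many nearly unbiased bases in special dimensions, together with the spare vectors needed in Section V.

Let $\B_1,\dots,\B_M$ be orthonormal bases of $\R^K$, each partitioned into blocks of $L$ vectors. The \emph{center} of a block $S$ is the unit vector $L^{-1/2}\sum_{\cc\in S}\cc$. Let $\B_a^+$ consist of $\B_a$ and the centers of its blocks. We call the bases a \emph{$(\gamma,L)$-family} if the sets $\B_1^+,\dots,\B_M^+$ are pairwise $\gamma$-unbiased.

\begin{theorem}\label{special}
Let $1\le l\le j$ be integers and let $\gamma>0$. For every sufficiently large $r$, and every $q$ that is sufficiently large in terms of $j$ and $r$, there is a $(\gamma,4^l)$-family of $q$ bases of $\R^{K_0}$, where
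\[K_0=4^j(r-1)r^{4j}q.\]
\end{theorem}
\begin{proof}
Put $\rho=\gamma/(6\cdot2^j)$ and $\alpha=1/(\sqrt r-1)\le1/2$. Take $r$ so large that $3\alpha+1/r\le\gamma/2$ and that Lemma \ref{signs} provides $s_i$ and $\pi$.

Let $V=\F_r^I\times Z$. For $i\in I$ and $k=(u,\omega)\in\Omega$, let $k^{(i)}\in V$ have $u$ in position $i$, zero in the other positions of $\F_r^I$, and $Z$-component $\omega$. Since $u\ne0$, these vectors are nonzero and distinct. Define $\sigma(k^{(i)})=s_i(k)$, and let $\sigma=1$ on the rest of $V\setminus\{0\}$. Then $\sigma$ is even. For large $q$, Lemma \ref{embed} gives an $\F_3$-linear map $\iota:V\to\F_q$ with
\begin{equation}\label{iota}
\eta_q(\iota(k^{(i)}))=s_i(k)\qquad\text{for all }i\in I,\ k\in\Omega.
\end{equation}
In particular, $\iota(k^{(i)})\ne0$.

\emph{The space.} Let $\mathcal H$ be the set of functions $\cc:I\times\Omega\times\F_q\to\mathbb C$ with $\cc(i,-k,x)=\overline{\cc(i,k,x)}$. It is a real vector space of dimension $|I||\Omega|q=K_0$, and $\langle\cdot,\cdot\rangle$ is real on it. We identify it with $\R^{K_0}$.

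\emph{The vectors.} For $(y,z)\in\F_r^*\times Z$, define a function on $\Omega$ by
\[e_{y,z}(u,\omega)=|\Gamma|^{-1/2}(\lambda_r(uy)+\alpha)\chi_\omega(z).\]
For $y,y'\ne0$ we have
\[\sum_{u\ne0}(\lambda_r(uy)+\alpha)(\lambda_r(-uy')+\alpha)=r\delta_y(y')-1-2\alpha+(r-1)\alpha^2=r\delta_y(y').\]
So these $|\Omega|$ functions are orthonormal. Call $h\in\R^I$ \emph{flat} if all its entries are $\pm2^{-j}$. For $a,b\in\F_q$ and flat $h$, define an element of $\mathcal H$ by
\begin{equation}\label{word}
\cc_{a,b,h,y,z}(i,k,x)=q^{-1/2}\,h(i)\,e_{y,z}(k)\,\lambda_q\big(\iota(k^{(i)})(ax^2+bx)\big).
\end{equation}
Let $\cc=\cc_{a,b,h,y,z}$ and $\cc'=\cc_{a',b',h',y',z'}$. We compute $\langle\cc,\cc'\rangle$ in two cases.
\begin{itemize}
\item If $a=a'$, then summing over $x$ gives
\begin{equation}\label{same}
\langle\cc,\cc'\rangle=\delta_b(b')\,\langle h,h'\rangle\,\langle e_{y,z},e_{y',z'}\rangle.
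\end{equation}
\item If $a\ne a'$, put $\vartheta=-(b-b')^2/(4(a-a'))$. By Lemma \ref{gauss}(ii) and (\ref{iota}),
\[\langle\cc,\cc'\rangle=\frac{\epsilon_q\eta_q(a-a')}{\sqrt q}\sum_{i\in I}h(i)h'(i)\sum_{k\in\Omega}s_i(k)\,e_{y,z}(k)\overline{e_{y',z'}(k)}\,\lambda_q(\iota(k^{(i)})\vartheta).\]
The map $v\mapsto\lambda_q(\iota(v)\vartheta)$ is an additive character of $V$. Hence there are $\theta_i\in\F_r$, $i\in I$, and $z_0\in Z$ such that $\lambda_q(\iota(k^{(i)})\vartheta)=\chi_k(\theta_i,z_0)$. The essential point is that $z_0$ does not depend on $i$. With $z_1=z_0+z-z'$, we obtain
\[\langle\cc,\cc'\rangle=\pm\frac1{\sqrt{q|\Gamma|}}\sum_{i\in I}h(i)h'(i)D_i,\]
where
\[D_i=\widehat{s_i}(\theta_i+y-y',z_1)+\alpha\widehat{s_i}(\theta_i+y,z_1)+\alpha\widehat{s_i}(\theta_i-y',z_1)+\alpha^2\widehat{s_i}(\theta_i,z_1).\]
Note that $(1+\alpha)^2\le3$ and $2\alpha+\alpha^2\le3\alpha$. By Lemma \ref{signs},
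\[|D_i|\le3\rho\quad\text{if }i\ne\pi(z_1),\qquad\big||D_i|-2^j\big|\le3\alpha2^j+3\rho\quad\text{if }i=\pi(z_1).\]
Since $|h(i)h'(i)|=4^{-j}$, it follows that
\[|\langle\cc,\cc'\rangle|=\frac{1+E}{\sqrt{4^jq|\Gamma|}}=\frac{(1+E)\sqrt{1-1/r}}{\sqrt{K_0}},\qquad|E|\le3\alpha+3\cdot2^j\rho.\]
Therefore, for all flat $h$ and $h'$,
\begin{equation}\label{diff}
\big|\sqrt{K_0}\,|\langle\cc,\cc'\rangle|-1\big|\le|E|+1/r\le\gamma.
\end{equation}
\end{itemize}

\emph{The bases and blocks.} The flat vectors
\[h_w(i)=2^{-j}(-1)^{w\cdot i+w_1w_2+w_3w_4+\dots+w_{2l-1}w_{2l}},\qquad w\in\F_2^{2j},\]
form an orthonormal basis of $\R^I$. By (\ref{same}), for each $a\in\F_q$ the $K_0$ vectors $\cc_{a,b,h_w,y,z}$ form an orthonormal basis $\B_a$ of $\mathcal H$. Form a block of $4^l$ vectors by fixing $b$, $y$, $z$ and $w_{2l+1},\dots,w_{2j}$. Its center is given by (\ref{word}) with $h=2^{-l}\sum_{w_1,\dots,w_{2l}}h_w$. This $h$ is flat, because
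\[\sum_{w_1,w_2\in\F_2}(-1)^{w_1w_2+w_1i_1+w_2i_2}=2(-1)^{i_1i_2}\qquad\text{for }i_1,i_2\in\F_2.\]
So (\ref{diff}) holds for all $\cc\in\B_a^+$ and $\cc'\in\B_{a'}^+$ with $a\ne a'$.
\end{proof}

\begin{remark}
The ratio $q/K_0$ does not depend on $q$. Apart from the factor $1-1/r$, the dimension $K_0$ is $4^j$ times a power of $9$. The factor $4^j$ comes from adding two signs in Lemma \ref{four}, and it allows $K_0$ to approximate any large number although the characteristic is fixed.
\end{remark}

\section{Bases and codebooks in arbitrary dimensions}
In this section, we enlarge the dimension of a $(\gamma,L)$-family by a prescribed amount, prove the main theorem, and apply it to codebooks.

\subsection{Enlarging the dimension}
The added coordinates carry little weight, so on them a bound with a large constant suffices.

\begin{lemma}\label{coarse}
There is an absolute constant $t_0$ such that, for every integer $t\ge t_0$, the space $\R^t$ has $\lfloor t/7\rfloor$ orthonormal bases in which vectors from different bases have inner products of modulus at most $6/\sqrt t$.
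\end{lemma}
\begin{proof}
Let $p\ge5$ be prime. The functions $g:\F_p\to\mathbb C$ with $g(-x)=\overline{g(x)}$ form a real inner product space of dimension $p$. For each $a\in\F_p$, the functions $p^{-1/2}\zeta_p^{ax^3+bx}$, $b\in\F_p$, are an orthonormal basis of it. By Lemma \ref{weil}(i), inner products between different bases are at most $2/\sqrt p$ in modulus.

Every large $t$ is a sum of three or four primes, each at least $t/7$. For odd $t$ this follows from Lemma \ref{primes}. For even $t$, first subtract a prime in $[t/4,t/2]$, which exists by Bertrand's postulate. Take the orthogonal direct sum of the corresponding spaces. For $0\le a<\lfloor t/7\rfloor$, let the $a$-th basis be the union of the $a$-th bases of the summands. The inner products are at most $2\sqrt{7/t}<6/\sqrt t$ in modulus.
\end{proof}

\begin{theorem}\label{extend}
Let $L\ge4$ and $0<\gamma\le1$, and suppose that $\R^{K_0}$ has a $(\gamma,L)$-family of $M$ bases. Let $t\ge\max\{t_0,7M\}$ be an integer with $K_0/(4L)\le t\le K_0/L$. Then $\R^{K_0+t}$ has $M$ orthonormal bases that are pairwise $(2\gamma+20/\sqrt L)$-unbiased.
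\end{theorem}
\begin{proof}
Let $\B_1,\dots,\B_M$ be the family. Since $t\le K_0/L$, we can select $t$ blocks of each $\B_a$. Let $\mathbf y_{a,1},\dots,\mathbf y_{a,t}$ be their centers, which are orthonormal. Let $\{\mathbf z_{a,1},\dots,\mathbf z_{a,t}\}$, $1\le a\le M$, be bases of $\R^t$ from Lemma \ref{coarse}.

Consider the orthogonal map of $\R^{K_0}\oplus\R^t$ that interchanges $\mathbf y_{a,\nu}$ and $\mathbf z_{a,\nu}$ for each $\nu$ and fixes the orthogonal complement of these $2t$ vectors. Let $\widetilde\B_a$ be the image of $\B_a\cup\{\mathbf z_{a,1},\dots,\mathbf z_{a,t}\}$ under this map. It is an orthonormal basis, and it consists of
\begin{itemize}
\item the vectors of $\B_a$ outside the selected blocks;
\item the vectors $\cc+L^{-1/2}(\mathbf z_{a,\nu}-\mathbf y_{a,\nu})$, where $\cc$ lies in the $\nu$-th selected block;
\item the centers $\mathbf y_{a,\nu}$.
\end{itemize}
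Thus every vector of $\widetilde\B_a$ has the form $\widetilde\cc=\cc+\mu(\mathbf z_{a,\nu}-\mathbf y_{a,\nu})$, with $\cc\in\B_a^+$ and $\mu\in\{0,L^{-1/2}\}$.

Let $\widetilde\cc\in\widetilde\B_a$ and $\widetilde\cc'\in\widetilde\B_{a'}$ with $a\ne a'$. Since $\B_a^+$ and $\B_{a'}^+$ are $\gamma$-unbiased and $t\ge K_0/(4L)$,
\[|\langle\widetilde\cc,\widetilde\cc'\rangle-\langle\cc,\cc'\rangle|\le\Big(\frac2{\sqrt L}+\frac1L\Big)\frac{1+\gamma}{\sqrt{K_0}}+\frac6{L\sqrt t}\le\frac{5+12}{\sqrt{LK_0}}.\]
Hence $\sqrt{K_0}\,|\langle\widetilde\cc,\widetilde\cc'\rangle|$ is within $\gamma+17/\sqrt L$ of $1$. Finally, $1\le\sqrt{(K_0+t)/K_0}\le1+1/(2L)\le9/8$, so
\[\big|\sqrt{K_0+t}\,|\langle\widetilde\cc,\widetilde\cc'\rangle|-1\big|\le\frac98\Big(\gamma+\frac{17}{\sqrt L}\Big)+\frac1{2L}\le2\gamma+\frac{20}{\sqrt L}.\qedhere\]
\end{proof}

\subsection{The number of nearly unbiased bases}
\begin{theorem}\label{main}
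For every $0<\varepsilon\le1/2$ there is a constant $c(\varepsilon)>0$ such that
\[c(\varepsilon)K\le M_\varepsilon(K)\le2K\]
for every sufficiently large integer $K$.
\end{theorem}
\begin{proof}
Put $\gamma=\varepsilon/4$, and fix $L=4^l$ with $20/\sqrt L\le\varepsilon/2$. Since $\log_94$ is irrational, the numbers $j\log_94$, $j\ge l$, are dense modulo $1$. Fix $J$ such that those with $l\le j\le J$ meet every closed arc of $\R/\mathbb Z$ of length
\[\log_9\Big(1+\frac1{2L}\Big)-\log_9\Big(1+\frac1{4L}\Big).\]
Fix $r$ so large that Theorem \ref{special} applies for all $l\le j\le J$ and that
\[\Big(1+\frac1{2L}\Big)\Big(1-\frac1r\Big)^{-1}\le1+\frac1L.\]
These choices depend only on $\varepsilon$.

Now let $K$ be large. By the choice of $J$, there are integers $j\in[l,J]$ and $n$ with
\[1+\frac1{4L}\le\frac K{4^j9^n}\le1+\frac1{2L}.\]
Put $q=9^n/r^{4j+1}$. This is a power of $9$ that tends to infinity with $K$. So Theorem \ref{special} gives a $(\gamma,L)$-family of $q$ bases in dimension $K_0=4^j9^n(1-1/r)$. The integer $t=K-K_0$ satisfies $K_0/(4L)\le t\le K_0/L$. Since $4^j\ge L$, we also have $t\ge(r-1)r^{4j}q/4\ge7q$, and $t\ge t_0$ for large $K$. Theorem \ref{extend} now gives
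\[M_\varepsilon(K)\ge q\ge\frac{K}{2\cdot4^Jr^{4J+1}}.\]

For the upper bound, take $M$ pairwise $\varepsilon$-unbiased bases. We may assume that $M>(K+1)/2$. Their union is a real $(MK,K)$ codebook, and the Levenshtein bound gives
\[\frac{3M-K-2}{(M-1)(K+2)}\le\frac{(1+\varepsilon)^2}K\le\frac9{4K}.\]
Hence $M\big(\frac34-\frac9{2K}\big)\le K+2$, which implies $M\le2K$ when $K\ge22$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Take one of the bases as the coordinate system. The others are then orthogonal matrices $U_a$ such that every entry of every $U_a$, and of every $U_a^TU_{a'}$ with $a\ne a'$, has modulus between $(1-\varepsilon)/\sqrt K$ and $(1+\varepsilon)/\sqrt K$. A single $U_a$ is a flat orthogonal matrix in the sense of \cite{JM}. In particular, all coordinates of these codewords are close to the two values $\pm1/\sqrt K$.
\item[(ii)] For odd $K$ we have $M_0(K)=1$, whereas $M_\varepsilon(K)$ is linear in $K$ for every fixed $0<\varepsilon\le1/2$.
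\end{itemize}
\end{remark}

\subsection{The resulting codebooks}
\begin{theorem}\label{codebooks}
Let $N=N(K)$ be integers with $N/K\to\infty$ and $N/K^2\to0$ as $K\to\infty$. In both statements below, the term $o(1)$ is uniform over all pairs of codewords.
\begin{itemize}
\item[(i)] If $K\mid N$, there are asymptotically optimal real $(N,K)$ codebooks that are unions of orthonormal bases. Over ordered pairs of distinct codewords, their amplitudes are distributed as
\[|\langle\cc,\cc'\rangle|=\begin{cases}0,&N(K-1)\ \text{times},\\(1+o(1))K^{-1/2},&N(N-K)\ \text{times}.\end{cases}\]
\item[(ii)] There are real $(N,K)$ codebooks with $|\langle\cc,\cc'\rangle|=(1+o(1))I_{\rm W}$ for all $\cc\ne\cc'$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $N/K\to\infty$, we have $I_{\rm W}=(1+o(1))K^{-1/2}$. By Theorem \ref{main}, if $M=o(K)$, then for each fixed $\varepsilon$ we have $M\le M_\varepsilon(K)$ once $K$ is large. This remains true when $\varepsilon$ tends to $0$ sufficiently slowly. Taking $M=N/K$ proves (i).

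For (ii), we add one coordinate for each basis, as de Caen \cite{deCaen} did for the Kerdock bases. Let $M=\lceil2N/K\rceil=o(K)$ and $K'=K-M$. Choose orthonormal bases $\B_1,\dots,\B_M$ of $\R^{K'}$ that are pairwise $o(1)$-unbiased. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\R^M$, and map $\cc\in\B_a$ to the unit vector
\[(1+K^{-1/2})^{-1/2}\,(\cc,\,K^{-1/4}\mathbf e_a)\in\R^K.\]
Two images from the same basis have inner product $1/(\sqrt K+1)$. Two images from different bases have amplitude $(1+o(1))K^{-1/2}$, because $K'/K\to1$. There are $MK'\ge N$ images for large $K$, and any $N$ of them form the required codebook.
\end{proof}

\begin{remark}
Part (i) has asymptotically the distribution of \cite[Theorem 4]{Wei}, where the codebooks are complex, $K$ is a prime power and $N\le K^{3/2}+K$. Equality in the Welch bound forces all amplitudes to equal $I_{\rm W}$. Part (ii) attains this condition asymptotically for every pair, which is stronger than $I_{\max}/I_{\rm W}\to1$.
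\end{remark}

\section{Conclusion}
We have shown that, for each fixed $0<\varepsilon\le1/2$, the largest number of pairwise $\varepsilon$-unbiased orthonormal bases of $\R^K$ has order $K$ in all large dimensions. This yields real codebooks of arbitrary length, and of any superlinear and subquadratic size, whose amplitudes are all asymptotic to the Welch bound. The result is asymptotic: our constant $c(\varepsilon)$ tends to zero with $\varepsilon$, and the required lengths are very large. We leave two problems open.
\begin{itemize}
\item Can $c(\varepsilon)$ in Theorem \ref{main} be chosen independently of $\varepsilon$? In particular, does every large dimension have $(1/2-o(1))K$ pairwise $o(1)$-unbiased real bases, as the powers of $4$ do?
\item How fast can $\varepsilon$ tend to zero if $K^{1-o(1)}$ bases are required in every dimension? Lemma \ref{embed} needs $q$ to be at least exponential in $r$, so our method gives no power saving.
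\end{itemize}

\end{document}
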